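# A Reflection Proof of the Conic Quadratic Intersection Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen and Jensen proved that when a split disjunction is applied to a conic quadratic set whose matrix has full row rank, at most one further inequality is needed to describe the convex hull, and they gave this inequality in closed form. We give a short elementary proof of their theorem. In the one nontrivial case, a reflection of the Lorentz cone shows that its slices at opposite levels of the disjunction are translates of each other. Every slice of the hull inside the split is therefore a translated slice of the cone, and the formula follows by expanding one quadratic. Validity and sufficiency of the cut come from the same chain of equivalences, without duality, boundary analysis or limits.

## 1 Introduction

Let $L:=\{y\in\mathbb R^m: y_m\ge (y_1^2+\dots+y_{m-1}^2)^{1/2}\}$ be the Lorentz cone, and consider the set
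$$Q:=\{x\in\mathbb R^n: Ax-d\in L\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $d\in\mathbb R^m$. When some variables must be integer, $Q$ can be strengthened with a split disjunction $\pi^Tx\le\pi_0\ \vee\ \pi^Tx\ge\pi_0+1$ that all mixed integer points satisfy. The strongest convex relaxation obtained this way is $\operatorname{conv}(Q_1\cup Q_2)$, where
$$Q_1:=\{x\in Q:\pi^Tx\le\pi_0\},\qquad Q_2:=\{x\in Q:\pi^Tx\ge\pi_0+1\}.$$
With the nonnegative orthant in place of $L$, this hull is given by the intersection cut of Balas [2]. For the Lorentz cone it was determined by Andersen and Jensen [1]. The rank assumption is theirs; for a general matrix they first relax $Q$ by deleting rows.

To state their result, put $J:=\operatorname{diag}(1,\dots,1,-1)$ and
$$q(y):=y^TJy=y_1^2+\dots+y_{m-1}^2-y_m^2 .$$
If $\pi$ is in the row space of $A$, define $\delta$, $r_1$ and $r_2$ by
$$\pi=A^T\delta,\qquad r_1:=\pi_0-\delta^Td,\qquad r_2:=r_1+1. \tag{1}$$
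Call the disjunction *effective* if $\pi$ is in the row space of $A$ and $r_1<0<r_2$. The latter condition says that $\pi_0<\pi^Tx<\pi_0+1$ whenever $Ax=d$. The result has three parts.

- **(No cut).** The equality $\operatorname{conv}(Q_1\cup Q_2)=Q$ holds exactly when the disjunction is not effective.

- **(Linear cut).** For an effective disjunction, the hull is $Q_2$ if $\delta\in L$, and it is $Q_1$ if $-\delta\in L$.

- **(Conic quadratic cut).** For an effective disjunction with $\pm\delta\notin L$, the hull consists of those $x\in Q$ for which $y=Ax-d$ satisfies
$$4r_1r_2(\delta^Ty-r_1)(\delta^Ty-r_2)+(r_1-r_2)^2\,q(\delta)\,q(y)\le 0. \tag{2}$$

The first two parts are routine, and the substance is in the third, which rests on [1, Theorem 4.4]. We prove all three, in every dimension, for the convex hull itself rather than its closure. No cited result is used in the proofs.

Several proofs are already known.

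- Andersen and Jensen found (2) by computer elimination. They prove it by deriving a polynomial equation for the boundary of the hull from supporting hyperplanes. They then determine its sign along lines, using perturbation and closure arguments.
- Modaresi, Kılınç and Vielma found a special case with $\delta_m=0$ independently [7]. In [8] they treat general conic quadratic sets through a list of normal forms, with separate arguments for splits that involve the last coordinate.
- Kılınç-Karzan and Yıldız [6] describe the undominated valid linear inequalities by conic duality, and use duality again to combine them into convex inequalities. They then show that, for a split, one of these suffices and the hull is closed. Yıldız and Cornuéjols [11] extend this approach to cross-sections of the cone.
- Belotti et al. [3], Burer and Kılınç-Karzan [4], and Modaresi and Vielma [9] obtain such cuts by analysing a one-parameter family of quadrics.

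The later papers cover more sets or more disjunctions than we do. Our purpose is to simplify the proof of the theorem above.

Our argument computes the hull directly, one slice at a time. Assume $\pm\delta\notin L$, and write $K_r:=\{y\in L:\delta^Ty=r\}$. Strictly between the two hyperplanes of the split, each slice of the hull is a Minkowski sum $K_{-\alpha}+K_\beta$ with $\alpha,\beta>0$. A reflection of $L$ gives $K_{-\alpha}=K_\alpha-\alpha v$ for a fixed vector $v$, and so
$$K_{-\alpha}+K_\beta=K_{\alpha+\beta}-\alpha v .$$
Inequality (2) is the test for membership in the right-hand side. There is thus no candidate cut to find beforehand, no convexity of the cut to verify, and no separate proof of sufficiency or closedness.

The ingredients have precedents. The reflection is the classical one associated with a quadratic form. The direction $v$, the intersection of $L$ with lines in that direction, and the conic form of the cut in Sect. 5 all occur in the dual derivation of [6, Theorem 1 and Proposition 2], which is the closest earlier work. It is also known that convex hulls of homothetic sets in parallel affine subspaces are easy to describe; see Vielma [10, Proposition 2]. For ellipsoids, whose parallel slices are homothetic as well, the split cut is due to Dadush, Dey and Vielma [5]. The contribution here is to combine the reflection with slicing, so that these elementary facts make up the whole proof.

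Sect. 2 transfers the problem to the Lorentz cone and settles the first two parts. Sect. 3 proves the identity for slices, and Sect. 4 deduces (2) from it. Sect. 5 records the conic form of the cut.

## 2 Reduction to the Lorentz cone

For $\delta\in\mathbb R^m$ and real numbers $r_1<r_2$, let
$$S_1:=\{y\in L:\delta^Ty\le r_1\},\qquad S_2:=\{y\in L:\delta^Ty\ge r_2\},\qquad C:=\operatorname{conv}(S_1\cup S_2).$$
The reduction to $C$ is the standard one from [1, Sect. 2]. We include it for completeness.

**Lemma 2.1** *Let $A$ have rank $m$.*

(i) *If $\pi$ is not in the row space of $A$, then $\operatorname{conv}(Q_1\cup Q_2)=Q$.*

(ii) *Otherwise, with the data (1), the sets $Q_1$, $Q_2$ and $\operatorname{conv}(Q_1\cup Q_2)$ are the preimages of $S_1$, $S_2$ and $C$ under the map $x\mapsto Ax-d$.*

*Proof.* (i) Choose $l$ with $Al=0$ and $\pi^Tl\ne0$. For $x\in Q$, the line $x+\mathbb Rl$ lies in $Q$. It meets $Q_1$ on one side of $x$ and $Q_2$ on the other.

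(ii) The claims for $Q_1$ and $Q_2$ follow from $\pi^Tx-\pi_0=\delta^T(Ax-d)-r_1$. The preimage of $C$ is convex, so it contains $\operatorname{conv}(Q_1\cup Q_2)$. Conversely, let $y=Ax-d$ be a convex combination $\sum_i\lambda_iy^i$ of points $y^i\in S_1\cup S_2$. Take a right inverse $R$ of $A$ and put $x^i:=x+R(y^i-y)$. Then $Ax^i-d=y^i$, so $x^i\in Q_1\cup Q_2$, and $\sum_i\lambda_ix^i=x$. $\square$

**Lemma 2.2** *We have $C\ne L$ if and only if $r_1<0<r_2$. In that case $C=S_2$ if $\delta\in L$, and $C=S_1$ if $-\delta\in L$.*

*Proof.* If $r_1\ge0$, then each $y\in L$ with $r_1<\delta^Ty<r_2$ lies between $0\in S_1$ and $(r_2/\delta^Ty)\,y\in S_2$. Hence $C=L$. The case $r_2\le0$ is symmetric.

Now let $r_1<0<r_2$. The points of $S_1\cup S_2$ are nonzero points of $L$, so their last coordinates are positive. Hence $0\notin C$. If $\delta\in L$, the Cauchy–Schwarz inequality gives $\delta^Ty\ge0$ on $L$, so $S_1=\emptyset$ and $C=S_2$. The case $-\delta\in L$ is symmetric. $\square$

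Since $x\mapsto Ax-d$ is surjective, these lemmas prove the first two parts of the result.

## 3 Slices of the cone

Note that $q(y)\le0$ if and only if $y\in L\cup(-L)$. From now on we assume $\pm\delta\notin L$, which means $q(\delta)>0$. Define
$$v:=\frac{2J\delta}{q(\delta)},\qquad\text{so that}\qquad \delta^Tv=2,\qquad y^TJv=\frac{2\,\delta^Ty}{q(\delta)},\qquad q(v)=\frac4{q(\delta)}>0 .$$

**Lemma 3.1** *For $y\in L$ and $t\in\mathbb R$,*
$$y+tv\in L\iff q(\delta)\,q(y)+4t\,(t+\delta^Ty)\le0 .$$

*Proof.* The expression on the right is the expansion of $q(\delta)\,q(y+tv)$. It is therefore nonpositive exactly when $y+tv\in L\cup(-L)$. If $y+tv\in-L$, then adding $-y\in -L$ gives $tv\in-L$. Since $q(v)>0$, this forces $t=0$, so $y+tv=y\in L$ in this case too. $\square$

Recall that $K_r=\{y\in L:\delta^Ty=r\}$. Since $L$ is a convex cone, each $K_r$ is convex, and $\mu K_r=K_{\mu r}$ for $\mu>0$.

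**Lemma 3.2** *For $\alpha,\beta>0$ we have $K_{-\alpha}+K_\beta=K_{\alpha+\beta}-\alpha v$.*

*Proof.* By Lemma 3.1 with $t=-\delta^Ty$, the reflection $y\mapsto y-(\delta^Ty)v$ maps $L$ into $L$. It also reverses the sign of $\delta^Ty$. Hence $K_{-\alpha}+\alpha v\subseteq K_\alpha$ and $K_\alpha-\alpha v\subseteq K_{-\alpha}$, which together give $K_{-\alpha}=K_\alpha-\alpha v$. Now add $K_\beta$ to both sides and use the convexity of $K_1$:
$$K_\alpha+K_\beta=\alpha K_1+\beta K_1=(\alpha+\beta)K_1=K_{\alpha+\beta}.\qquad\square$$

## 4 Description of the convex hull

**Theorem 4.1** (Andersen and Jensen [1, Theorem 4.4]) *Let $\pm\delta\notin L$ and $r_1<0<r_2$. Then $y\in C$ if and only if $y\in L$ and $y$ satisfies (2).*

*Proof.* Since $C\subseteq L$, we may fix $y\in L$. Put $s:=\delta^Ty$. If $s\le r_1$ or $s\ge r_2$, then $y\in C$ and both summands in (2) are nonpositive.

Otherwise, write $s=\lambda r_1+(1-\lambda)r_2$ with $0<\lambda<1$, and put
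$$\alpha:=-\lambda r_1>0,\qquad \beta:=(1-\lambda)r_2>0,\qquad\text{so that}\qquad s=\beta-\alpha .$$
The sets $S_1$ and $S_2$ are convex and do not contain $y$. So $y\in C$ exactly when $y$ lies on a segment from $S_1$ to $S_2$. Such a segment is contained in $L$, and the part of it with $\delta$-values in $[r_1,r_2]$ runs from $K_{r_1}$ through $y$ to $K_{r_2}$. Applying $\delta^T$ shows that the weights of these two endpoints in $y$ must be $\lambda$ and $1-\lambda$. Therefore
$$
\begin{aligned}
y\in C&\iff y\in\lambda K_{r_1}+(1-\lambda)K_{r_2}=K_{-\alpha}+K_\beta\\
&\iff y+\alpha v\in L &&\text{(Lemma 3.2 and } \delta^T(y+\alpha v)=\alpha+\beta\text{)}\\
&\iff q(\delta)\,q(y)+4\alpha\beta\le0 &&\text{(Lemma 3.1 and } \alpha+s=\beta\text{)}.
\end{aligned}
$$
Finally, $\lambda=(r_2-s)/(r_2-r_1)$ gives
$$\alpha=\frac{r_1(s-r_2)}{r_2-r_1},\qquad \beta=\frac{r_2(s-r_1)}{r_2-r_1}. \tag{3}$$
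Multiplying the last inequality of the chain by $(r_1-r_2)^2$ thus turns it into (2). $\square$

Together with Lemma 2.1(ii), this proves the third part of the result.

## 5 A conic quadratic representation

The middle line of the chain above is already a conic quadratic constraint. It remains valid outside the split, and it is the split case of [6, inequality (14)].

**Corollary 5.1** *Let $\pm\delta\notin L$ and $r_1<0<r_2$. Then*
$$C=\Big\{y\in L:\ y+\frac{2r_1(\delta^Ty-r_2)}{(r_2-r_1)\,q(\delta)}\,J\delta\in L\Big\}.$$

*Proof.* For any $y\in L$, define $\alpha$ and $\beta$ by (3) with $s=\delta^Ty$. Whatever their signs, $\alpha+s=\beta$. The displayed constraint reads $y+\alpha v\in L$. By Lemma 3.1 it is equivalent to $q(\delta)q(y)+4\alpha\beta\le0$, and hence to (2). Now apply Theorem 4.1. $\square$

## References

Statement numbers for [6] and [10] refer to the arXiv versions.

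[1] Andersen, K., Jensen, A.N. Intersection cuts for mixed integer conic quadratic sets. *IPCO 2013*, Lecture Notes in Computer Science **7801** (2013), 37–48.

[2] Balas, E. Intersection cuts – a new type of cutting planes for integer programming. *Operations Research* **19** (1971), 19–39.

[3] Belotti, P., Góez, J.C., Pólik, I., Ralphs, T.K., Terlaky, T. A complete characterization of disjunctive conic cuts for mixed integer second order cone optimization. *Discrete Optimization* **24** (2017), 3–31.

[4] Burer, S., Kılınç-Karzan, F. How to convexify the intersection of a second order cone and a nonconvex quadratic. *Mathematical Programming* **162** (2017), 393–429. arXiv:1406.1031.

[5] Dadush, D., Dey, S.S., Vielma, J.P. The split closure of a strictly convex body. *Operations Research Letters* **39** (2011), 121–126.

[6] Kılınç-Karzan, F., Yıldız, S. Two-term disjunctions on the second-order cone. *Mathematical Programming* **154** (2015), 463–491. arXiv:1404.7813.

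[7] Modaresi, S., Kılınç, M.R., Vielma, J.P. Split cuts for conic programming. Poster, MIP 2012 Workshop, UC Davis.

[8] Modaresi, S., Kılınç, M.R., Vielma, J.P. Intersection cuts for nonlinear integer programming: convexification techniques for structured sets. *Mathematical Programming* **155** (2016), 575–611. arXiv:1302.2556.

[9] Modaresi, S., Vielma, J.P. Convex hull of two quadratic or a conic quadratic and a quadratic inequality. *Mathematical Programming* **164** (2017), 383–409.

[10] Vielma, J.P. Small and strong formulations for unions of convex sets from the Cayley embedding. *Mathematical Programming* **177** (2019), 21–53. arXiv:1704.03954.

[11] Yıldız, S., Cornuéjols, G. Disjunctive cuts for cross-sections of the second-order cone. *Operations Research Letters* **43** (2015), 432–437.
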